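# A Short Proof of the Characterization of Generalized Alpha-Beta Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alpha-beta (GAB) family obtains many divergences of robust inference from two hyperparameters $\alpha,\beta$ and a generating function $\psi$. For $\alpha+\beta\notin\{0,1\}$ and continuously differentiable $\psi$, Roy, Basu, Ghosh and Basu showed that the construction gives a valid divergence exactly when $x\mapsto\psi(e^x)$ is strictly increasing and convex. Here validity means nonnegativity on sub-densities and strict positivity on distinct probability densities, and necessity refers to a sufficiently rich dominating measure, such as Lebesgue measure. We give a short, self-contained proof that treats all signs of the hyperparameters together. Its main step shows that histograms with two bins attain all the positive values that the strict Hölder inequality allows for the three integrals involved. No continuity of $\psi$ is assumed when $\alpha\beta\ne0$. When $\alpha\beta=0$, we assume only the derivative that appears in the definition. We also determine the cases of equality, and treat $\alpha+\beta=1$ for probability densities on the line and $\alpha+\beta=0$ for positive densities on the unit interval.

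**Keywords:** Alpha-beta divergence; Divided difference; Geometric convexity; Hölder's inequality.

## 1 Introduction

In minimum divergence estimation, the choice of divergence determines how efficiency at the model is traded against stability under contamination. Before a new formula can be used for this purpose, one has to know that it is nonnegative and that it vanishes only when the two distributions agree.

Many successful proposals are built from three integrals of powers of the densities. The density power divergence [Basu et al., 1998], the alpha-beta divergence [Cichocki et al., 2011] and the S-divergence [Ghosh et al., 2017] combine these integrals linearly. The families of Jones et al. [2001], Maji et al. [2016] and Kuchibhotla et al. [2019] transform them first. Ray et al. [2023] determined which transformations $\psi$ may be applied to the density power divergence. Roy et al. [2025a,b] extended the answer to the GAB family. Their main theorem [Roy et al., 2025b, Theorem 4.2] says that, for $\psi\in C^1([0,\infty))$ and $\alpha+\beta\notin\{0,1\}$, the valid choices are those for which $\Psi(x)=\psi(e^x)$ is strictly increasing and convex.

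The harder direction is necessity. Ray et al. [2023] test the divergence on power-law densities and then pass through several auxiliary results on convex functions. Roy et al. [2025b] follow that approach under their smoothness assumption, and remark that removing the assumption would complicate the proof.

We replace this argument by three elementary steps.

1. The GAB divergence is a second divided difference. Sorting its nodes removes all distinctions between the signs of $\alpha$, $\beta$ and $\alpha+\beta$.
2. One family of two-bin histograms turns validity into a single inequality for $\Psi$ in three free variables.
3. Monotonicity is the diagonal case of that inequality, and convexity follows by taking one supremum.

Section 2 fixes notation and reviews the earlier argument. Section 3 defines the family and gives the divided difference form. Section 4 states the results, of which Theorem 2 is the main one. All proofs are in the Appendix. The only integral inequalities they use are those of Hölder and Jensen.

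## 2 Preliminaries

### 2.1 Notation

Let $\mu$ be a dominating measure. A *sub-density* is a measurable function $p\ge0$ with $0<\int p\,d\mu\le1$. It is a *probability density* if the integral equals $1$. Functions that agree almost everywhere are identified. Integrals involving a pair $(p,q)$ are taken over $\{p+q>0\}$, with $0^0=1$, $0\ln 0=0$, and $0^t=\infty$ for $t<0$.

Given real $\alpha,\beta$, we write

$$
s=\alpha+\beta,\qquad f_t=p^tq^{s-t},\qquad M(t)=\int f_t\,d\mu .
$$

A *generating function* is any $\psi:(0,\infty)\to\mathbb R$, together with a value $\psi(0)\in[-\infty,\infty)$. We set $\Psi(x)=\psi(e^x)$ and $\Psi(-\infty)=\psi(0)$.

The value $\psi(0)$ matters only for densities with disjoint supports when $\alpha,\beta>0$. For those hyperparameters, "$\Psi$ is strictly increasing" is understood on $[-\infty,\infty)$. This adds no condition if $\psi(0)=\lim_{u\downarrow0}\psi(u)$. In all other uses, monotonicity and convexity refer to $\mathbb R$.

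### 2.2 Existing proofs of the characterization

Ray et al. [2023] treat the case in which one hyperparameter equals $1$ and the other is positive. Their sufficiency proof combines Hölder's inequality with the convexity of $\Psi$, and we keep that idea unchanged.

For necessity, they use densities proportional to $u^\gamma$ on intervals $(0,\sigma)$. The cross integral has two expressions, according to which support is larger, and each gives an inequality for $\Psi$. Sending $\gamma$ to the boundary of integrability yields a convexity inequality, with one fixed weight, for the left limit $\Psi(\cdot-)$. Three lemmas then show that this left limit is continuous, that it is convex, and that it equals $\Psi$.

Because these test densities have unequal supports, a negative exponent can make their cross integral infinite. The histograms used below have a common support and take at most two values on it. Every integral is therefore a sum of two finite terms, whatever the exponents. We also need neither left limits nor a continuity step. This step-by-step comparison is with Ray et al. [2023]. For the general case, we rely on the description that Roy et al. [2025b, Section 4.1] give of their proof as an extension of that one.

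## 3 Generalized Alpha-Beta divergence

### 3.1 Definition of the family

In the *regular case* $\alpha\beta s\neq0$, the GAB divergence $d=d_{\mathrm{GAB}}^{(\alpha,\beta),\psi}$ is

$$
d(p,q)=\frac{\psi\left(\int p^{s}\right)}{\beta s}-\frac{\psi\left(\int p^\alpha q^\beta\right)}{\alpha\beta}+\frac{\psi\left(\int q^{s}\right)}{\alpha s}. \tag{1}
$$

Whenever $\alpha\beta s=0$, we assume that $\psi$ is differentiable on $(0,\infty)$ and use the definitions of Roy et al. [2025b, Eq. (6)]:

$$
d(p,q)=\begin{cases}
\alpha^{-2}\left[\psi'(\int p^\alpha)\int p^\alpha\ln\frac{p^\alpha}{q^\alpha}-\psi(\int p^\alpha)+\psi(\int q^\alpha)\right], & \alpha\ne0=\beta,\\[4pt]
\beta^{-2}\left[\psi'(\int q^\beta)\int q^\beta\ln\frac{q^\beta}{p^\beta}-\psi(\int q^\beta)+\psi(\int p^\beta)\right], & \alpha=0\ne\beta,\\[4pt]
\alpha^{-2}\left[\psi'(1)\int\ln\frac{q^\alpha}{p^\alpha}+\psi\left(\int\frac{p^\alpha}{q^\alpha}\right)-\psi(1)\right], & \alpha=-\beta\ne0,\\[4pt]
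\frac12\psi'(1)\int(\ln p-\ln q)^2, & \alpha=\beta=0.
\end{cases} \tag{2}
$$

We call the first three lines the *edge case*. The formulas for $s=0$ presuppose $M(0)=1$, so there we take $\mu$ to be a probability measure and $p,q>0$.

A pair $(p,q)$ is *admissible* if all integrals in the relevant formula are finite. Substitution gives $d(p,p)=0$ whenever $(p,p)$ is admissible.

### 3.2 Connection to divided differences

The three integrals in (1) are $M(s)$, $M(\alpha)$ and $M(0)$. With $h=\psi\circ M$, that formula reads

$$
d(p,q)=\frac{h(0)}{(0-\alpha)(0-s)}+\frac{h(\alpha)}{(\alpha-0)(\alpha-s)}+\frac{h(s)}{(s-0)(s-\alpha)} .
$$

This is the second divided difference of $h$ at the nodes $0,\alpha,s$, and it is symmetric in the nodes. In the regular case, rename them $a<c<b$, and write $c=(1-\theta)a+\theta b$ with $0<\theta<1$. In the edge case exactly two nodes coincide. We then call the repeated node $a$ and the other node $b$. In both cases put

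$$
F=f_a,\qquad G=f_b,\qquad x=\ln M(a),\qquad y=\ln M(b).
$$

In the regular case, we obtain

$$
\theta(1-\theta)(b-a)^2\,d(p,q)=(1-\theta)\Psi(x)+\theta\Psi(y)-\Psi(z),\qquad z:=\ln M(c). \tag{3}
$$

In the three lines of the edge case, $(F,G)$ equals $(p^\alpha,q^\alpha)$, $(q^\beta,p^\beta)$ and $(1,p^\alpha/q^\alpha)$, respectively. Since $\Psi'(x)=e^x\psi'(e^x)$, each line becomes

$$
(b-a)^2\,d(p,q)=\Psi(y)-\Psi(x)-\Psi'(x)\,w,\qquad w:=e^{-x}\int F\ln\frac GF . \tag{4}
$$

These identities are close in spirit to those of Nielsen [2023], who writes $\alpha$-divergences between unnormalized members of an exponential family as Jensen and Bregman gaps of the partition function. Here $M$ plays the role of that function.

## 4 Theoretical analysis

### 4.1 Characterization of the GAB divergence

Take disjoint intervals $I_1,I_2$ of lengths $m_1,m_2>0$, and a number $r>0$ with $r\neq1$. Consider the distinct probability densities

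$$
p=\frac1{1+r}\left(\frac{r}{m_1}\mathbf 1_{I_1}+\frac1{m_2}\mathbf 1_{I_2}\right),\qquad
q=\frac1{1+r}\left(\frac1{m_1}\mathbf 1_{I_1}+\frac r{m_2}\mathbf 1_{I_2}\right). \tag{5}
$$

They assign the same two masses to the bins, in opposite order. For this pair,

$$
M(t)=\frac{m_1^{1-s}\,r^{t}+m_2^{1-s}\,r^{s-t}}{(1+r)^s}\qquad(t\in\mathbb R). \tag{6}
$$

If $s\ne1$, the bin lengths can be chosen to give $r^t$ and $r^{-t}$ any positive coefficients. This freedom forces a global convexity condition on $\Psi$. If $s=1$, the lengths disappear from (6), and much less is required.

**Theorem 1.** *Let $\alpha+\beta=1$, let $\mu$ be Lebesgue measure on $\mathbb R$, and let $\psi$ be a generating function, differentiable if $\alpha\beta=0$. Then $d(p,q)>0$ for all admissible pairs of distinct probability densities if and only if*

1. *$\psi'(1)>0$, when $\alpha\in\{0,1\}$;*
2. *$\psi(u)<\psi(1)$ for all $u\in[0,1)$, when $\alpha\in(0,1)$;*
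3. *$\psi(u)>\psi(1)$ for all $u>1$, when $\alpha\notin[0,1]$.*

The main result is the following. Apart from the weaker regularity assumptions and the description of equality, it is the theorem of Roy et al. [2025b].

**Theorem 2.** *Let $\alpha+\beta\notin\{0,1\}$. Let $\psi$ be a generating function, differentiable on $(0,\infty)$ if $\alpha\beta=0$. The following are equivalent.*

1. *$\Psi$ is strictly increasing and convex.*
2. *For every dominating measure and every admissible pair of sub-densities, $d(p,q)\ge0$. If also $\int p=\int q$, equality holds exactly when $p=q$.*
3. *For Lebesgue measure on $\mathbb R$, $d(p,q)>0$ for every admissible pair of distinct probability densities.*

*Under these conditions, an admissible pair of sub-densities satisfies $d(p,q)=0$ if and only if $p$ is a constant multiple of $q$ and $\Psi$ is affine between the numbers $x$ and $y$ of Section 3.2. The implication $d(p,q)=0\Rightarrow p=q$ holds for all measures and all admissible pairs of sub-densities if and only if $\Psi$ is also strictly convex.*

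When $s=0$, the variable $x$ is fixed at $0$. The same proof then gives a condition on a single tangent of $\Psi$.

**Theorem 3.** *Let $\alpha=-\beta\ne0$, let $\mu$ be Lebesgue measure on $(0,1)$, and let $\psi$ be differentiable on $(0,\infty)$. Then $d(p,q)>0$ for all admissible pairs of distinct positive probability densities if and only if*

$$
\psi'(1)>0\quad\text{and}\quad\psi(u)\ge\psi(1)+\psi'(1)\ln u\ \text{ for all }u>0 .
$$

*In that case $d\ge0$ on all admissible pairs of positive sub-densities. For $\alpha=\beta=0$, the same conclusions hold with the single condition $\psi'(1)>0$.*

### 4.2 Remarks on the statements

**Strict positivity.** Theorem 4.2 of Roy et al. [2025b] is worded in terms of nonnegativity. It must be read with the requirement, made at the start of their Section 4.1, that the divergence separate probability distributions. Otherwise a constant $\psi$ would qualify.

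Separation does not always extend to sub-densities of unequal mass, even for $\psi\in C^1([0,\infty))$. Take $\psi(u)=u$ for $u\le1$ and $\psi(u)=1+\ln u$ for $u\geq1$, which satisfies condition 1 of Theorem 2. With $\alpha=\beta=1$, $q=4\cdot\mathbf 1_{(0,1/4)}$ and $p=q/2$,

$$
d(p,q)=\tfrac12\psi(1)-\psi(2)+\tfrac12\psi(4)=0 .
$$

The last part of Theorem 2 gives the exact form of the equality clause.

**The dominating measure.** Necessity cannot hold for each fixed $\mu$. For counting measure and $\alpha=\beta=1$, all three integrals are at most $1$, so $\psi$ is unconstrained on $(1,\infty)$. Like Ray et al. [2023], we use Lebesgue measure. Any measure with two disjoint sets of arbitrarily prescribed positive measures would serve.

**The zero function.** We excluded it only for convenience. Suppose $\psi\in C^1([0,\infty))$, $s\ne0$, exactly one argument is zero, and all terms are finite. Then $d$ is a positive multiple of $\psi(u)-\psi(0)$ for some $u>0$, and so is positive under condition 1.

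**The exceptional hyperparameters.** Theorems 1 and 3 differ from Theorems 4.1 and 4.3 of Roy et al. [2025b]. For $s=1$, monotonicity near $1$ is not sufficient. If $\alpha=1/2$ and $\psi(u)=(u-3/4)^2$, a pair with $M(1/2)=1/4$ has $d=-3/4$. For $s=0$, the tangent inequality is needed on both sides of $1$. Moreover, if $\psi'(1)=0$, then $d$ vanishes on the distinct pairs with $x=y=0$ supplied by Lemma A.2.

## 5 Conclusion

For $\alpha+\beta\notin\{0,1\}$ and distinct probability densities on the line, the finite values of the quantities entering the GAB divergence are constrained only by the strict Hölder inequality, or by its logarithmic form in the edge case. Two bins suffice to attain all of them. The characterization of $\psi$ then reduces to a few lines about a function of one real variable.

## Appendix A: Proofs

Sections A.1 and A.2, together with (3)–(6), form the complete proof of Theorem 2.

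### A.1 The range of the three integrals

We use the notation of Section 3.2 and assume $(\alpha,\beta)\ne(0,0)$.

**Lemma A.1.** *For an admissible pair, $x$ and $y$ are finite, and*

$$
z\le(1-\theta)x+\theta y\quad\text{(regular case)},\qquad w\le y-x\quad\text{(edge case)}.
$$

*Equality holds exactly when $p$ is a constant multiple of $q$. The value $z=-\infty$ can occur only if $\alpha,\beta>0$.*

*Proof.* In the regular case, $a\le0$ and $b\ge s$. Hence $F>0$ on $\{q>0\}$ and $G>0$ on $\{p>0\}$, so $x$ and $y$ are finite. On $\{pq>0\}$ we have

$$
f_c=F^{1-\theta}G^\theta,\qquad G/F=(p/q)^{b-a}.
$$

If $\{p=0<q\}$ has positive measure, finiteness of $M(a)$ forces $a=0$, and then $f_c=G=0<F$ on that set. Likewise, if $\{q=0<p\}$ has positive measure, then $b=s$ and $f_c=F=0<G$ there. Thus $f_c=F^{1-\theta}G^\theta$ almost everywhere, and $F,G$ are proportional exactly when $p,q$ are. The claim is now Hölder's inequality

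$$
\int F^{1-\theta}G^\theta\le\Big(\int F\Big)^{1-\theta}\Big(\int G\Big)^{\theta},
$$

in which equality holds exactly for proportional $F,G$. If $z=-\infty$, then $pq=0$, so both sets above have positive measure. This gives $a=0<\alpha<s=b$.

In the edge case, the forms of $(F,G)$ listed before (4) show that $x,y$ are finite, and that $F,G$ are proportional exactly when $p,q$ are. Jensen's inequality for the probability measure $e^{-x}F\,d\mu$ gives

$$
w\le\ln\Big(e^{-x}\int_{\{F>0\}}G\Big)\le y-x .
$$

Equality holds throughout exactly when $G/F$ is constant on $\{F>0\}$ and $G$ vanishes elsewhere. ∎

The next lemma is the converse. The general strategy of finding a joint range from distributions on very few points is familiar from Harremoës and Vajda [2010].

**Lemma A.2.** *Let $s\ne1$ and $x,y\in\mathbb R$. In the regular case, every real triple $(x,y,z)$ with $z<(1-\theta)x+\theta y$ arises from a pair (5). In the edge case, so does every real triple $(x,y,w)$ with $w<y-x$.*

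*Proof.* For $k>|x-y|$, define

$$
H_k(\tau)=\frac{e^x\sinh(k(1-\tau))+e^y\sinh(k\tau)}{\sinh k}=Ae^{k\tau}+Be^{-k\tau},
$$

where

$$
A=\frac{e^y-e^{x-k}}{2\sinh k}>0,\qquad B=\frac{e^{x+k}-e^y}{2\sinh k}>0 .
$$

Put $r=e^{k/(b-a)}$. Since $s\neq1$, we can choose $m_1,m_2$ so that (6) becomes

$$
M(t)=Ar^{t-a}+Br^{a-t}=H_k\Big(\frac{t-a}{b-a}\Big).
$$

Then $M(a)=e^x$ and $M(b)=e^y$. The third coordinate of the pair is

$$
z_k=\ln H_k(\theta)\qquad\text{or}\qquad w_k=e^{-x}(b-a)M'(a)=\frac{k\,(e^{y-x}-\cosh k)}{\sinh k}.
$$

Both are continuous in $k$ and tend to $-\infty$ as $k\to\infty$. As $k\downarrow|x-y|$,

$$
z_k\to(1-\theta)x+\theta y,\qquad w_k\to y-x .
$$

Indeed, if $x\ne y$, one of $A,B$ tends to $0$ and the other to $e^x$, leaving the function $e^{x+\tau(y-x)}$. If $x=y$, use $\sinh k\sim k$ and $1-\cosh k\to0$. The intermediate value theorem completes the proof. ∎

### A.2 Proof of Theorem 2

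**1 ⇒ 2.** Write $\bar z=(1-\theta)x+\theta y$. The right-hand sides of (3) and (4) are, respectively,

$$
\begin{aligned}
&\big[(1-\theta)\Psi(x)+\theta\Psi(y)-\Psi(\bar z)\big]+\big[\Psi(\bar z)-\Psi(z)\big],\\
&\big[\Psi(y)-\Psi(x)-\Psi'(x)(y-x)\big]+\big[\Psi'(x)(y-x-w)\big].
\end{aligned} \tag{7}
$$

In each line, the first bracket is nonnegative by convexity. It vanishes exactly when $\Psi$ is affine between $x$ and $y$. By Lemma A.1 and strict monotonicity, the second bracket is nonnegative, and it vanishes exactly when $p$ and $q$ are proportional. In the edge case this uses $\Psi'(x)\ge\Psi(x)-\Psi(x-1)>0$. Proportional sub-densities of equal mass coincide. This proves condition 2 and the stated description of the zeros of $d$.

**2 ⇒ 3** is immediate.

**3 ⇒ 1, regular case.** By (3) and Lemma A.2, for real $x,y,z$,

$$
\Psi(z)<(1-\theta)\Psi(x)+\theta\Psi(y)\qquad\text{whenever }z<(1-\theta)x+\theta y. \tag{8}
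$$

Taking $x=y$ shows that $\Psi$ is strictly increasing on $\mathbb R$. If $\alpha,\beta>0$, uniform densities on disjoint intervals of length $m$ have $x=y=(1-s)\ln m$ and $z=-\infty$. Hence strict monotonicity extends to $-\infty$, as in Ray et al. [2023].

For convexity, we adapt a standard supremum device from the theory of bounded midpoint-convex functions. Fix $u<v$, and let $\ell$ be the affine function that agrees with $\Psi$ at $u$ and $v$. Put

$$
S=\sup_{[u,v]}(\Psi-\ell),\qquad\rho=\max(\theta,1-\theta)<1 .
$$

Since $\Psi$ is monotone, $0\le S<\infty$. Let $u\le z<z'\le v$. As $(x,y)$ moves from $(u,u)$ to $(u,v)$ and then to $(v,v)$, the mean $(1-\theta)x+\theta y$ sweeps $[u,v]$. So $z'=(1-\theta)x+\theta y$ for some $x,y\in[u,v]$ with $x=u$ or $y=v$. At one of these two points $\Psi-\ell$ vanishes, and at the other it is at most $S$. By (8),

$$
\Psi(z)<\ell(z')+\rho S .
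$$

Let $z'\downarrow z$ and take the supremum over $z$. This gives $S\le\rho S$, so $S=0$. Thus $\Psi$ lies below each of its chords, and is convex.

**3 ⇒ 1, edge case.** By (4) and Lemma A.2,

$$
\Psi(y)-\Psi(x)>\Psi'(x)\,w\qquad\text{whenever }w<y-x. \tag{9}
$$

Taking $y=x$ and $w=-1$ gives $\Psi'(x)>0$. Letting $w\uparrow y-x$ gives $\Psi(y)\ge\Psi(x)+\Psi'(x)(y-x)$. Hence $\Psi$ is strictly increasing and is the supremum of its tangents, so it is convex.

**The final assertion.** If $p=\kappa q$, then $y-x=(b-a)\ln\kappa$. For strictly convex $\Psi$, the description of the zeros therefore forces $\kappa=1$.

If $\Psi$ is convex but not strictly convex, it is affine on some interval $[x,y]$ with $x<y$. Put $\kappa=e^{(y-x)/(b-a)}\ne1$. Let $q$ be uniform, with mass $\varepsilon=\min(1,1/\kappa)$, on an interval of length $m$, and let $p=\kappa q$. Choose $m$ so that $M(a)=\kappa^a\varepsilon^sm^{1-s}$ equals $e^x$. Then $M(b)=e^y$, so $d(p,q)=0$ although $p\ne q$. ∎

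### A.3 Proof of Theorem 1

Here $M(0)=M(1)=1$. If $\alpha\in\{0,1\}$, then (4) gives $d=-\psi'(1)w$. Lemma A.1 shows that $w<0$ for admissible distinct pairs, and (5) provides such a pair. This proves case 1.

Otherwise,

$$
d(p,q)=\frac{\psi(1)-\psi(M(\alpha))}{\alpha(1-\alpha)} .
$$

For distinct densities, Lemma A.1 gives $M(\alpha)<1$ if $\alpha\in(0,1)$, and $M(\alpha)>1$ if $\alpha\notin[0,1]$. The stated conditions are therefore sufficient.

For the pairs (5), $M(\alpha)=(r^\alpha+r^{1-\alpha})/(1+r)$. This tends to $1$ as $r\downarrow1$. As $r\to\infty$, it tends to $0$ if $\alpha\in(0,1)$ and to $\infty$ if $\alpha\notin[0,1]$. So every value in $(0,1)$, respectively $(1,\infty)$, is attained. For $\alpha\in(0,1)$, disjoint supports also give the value $0$. The conditions are therefore necessary. ∎

### A.4 Proof of Theorem 3

For $\alpha=\beta=0$, the assertion is immediate from (2). Otherwise $a=0$, $b=\alpha$ and $x=0$. The stated condition says that $\Psi'(0)>0$ and $\Psi(y)\ge\Psi(0)+\Psi'(0)y$ for all $y$.

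Under this condition, the second line of (7) and Lemma A.1 give $d\geq 0$, with strict inequality unless $p$ and $q$ are proportional.

Conversely, apply Lemma A.2 with $x=0$. The resulting bins satisfy $m_1+m_2=M(0)=1$, so they can be placed to partition $(0,1)$. Thus (9) holds with $x=0$. Taking $y=0$ and $w=-1$ gives $\Psi'(0)>0$, and letting $w\uparrow y$ gives the tangent inequality. ∎
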